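# The Round Threshold in Locally Private Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a halfspace over an unknown distribution from users who release only locally private messages, and ask how the number of users depends on the number of rounds of interaction. Exponential lower bounds were known for a single round. Dagan and Feldman asked whether a few rounds are enough.

We show that they are not, and we locate the point at which interaction starts to help. For margin $\gamma=2^{-L}$ in dimension $d$, with $d^4\le L\le \mathrm{poly}(d)$, polynomially many users suffice in $O(L/\log L)$ rounds. With a constant factor fewer rounds, $2^{\Omega(d)}$ users are necessary. On the Boolean cube, every protocol with at most $d/(16\log_2 d)$ rounds needs $2^{\Omega(d)}$ users, which matches the trivial one-round protocol. For large margins, any fixed number $\rho$ of rounds requires $\exp(\Omega(\gamma^{-1/(2\rho)}))$ users, and this exponent is optimal for $\rho=1$. The lower bounds allow arbitrary hypotheses and fully interactive protocols, and they also hold for statistical queries.

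## 1 Introduction

Many learning systems train on data that stays with its owners. Under *local differential privacy* (LDP) [10], each user holds one example and randomizes everything she sends to the server. The server may adapt its requests to earlier answers. Each round of adaptation means waiting for the users again, so rounds are expensive.

Two resources therefore describe such a protocol: the number of *rounds* $\rho$ and the number of *users* $n$. For learning halfspaces, the two ends of the range are understood. With polynomially many rounds, the number of users is polynomial in the dimension and the bit length of the data [2, 7, 10]. With one round, halfspaces over $\{0,1\}^d$ require $2^{\Omega(d)}$ users [5], and halfspaces with margin $\gamma$ require $\exp(\gamma^{-2/5+o(1)})$ users [4].

Dagan and Feldman [4] left open whether linear classification can be solved with a small number of rounds. They pointed out that no multi-round lower bound was known even without a margin. They also noted that general multi-round protocols might need methods beyond the usual reduction to statistical queries.

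**Our contributions.** We answer this question and identify a threshold in the number of rounds. Write $L=\log_2(1/\gamma)$, and fix the privacy parameter and the target error $1/4$.

- **Upper bound.** For $L\ge d^4$, we give an algorithm with $O(L/\log L)$ rounds and $\mathrm{poly}(L)$ users. For all $d,\gamma,\rho$, we give a $\rho$-round algorithm with $\exp\big(\tilde O(d^{(\rho-1)/(4\rho)}\gamma^{-1/(2\rho)})\big)$ users.

- **Lower bound.** Every protocol with $\rho\le L/(5\log_2(dL))$ rounds needs $2^{\Omega(d)}/\rho$ users. On $\{0,1\}^d$, the one-round bound $2^{\Omega(d)}$ continues to hold for $\Omega(d/\log d)$ rounds. For large margins, $\rho$ rounds require $\exp(\Omega(\gamma^{-1/(2\rho)}/\sqrt\rho))/O(\rho)$ users.

For $d^4\le L\le\mathrm{poly}(d)$, the number of users thus falls from exponential to polynomial within a constant-factor window around $L/\log L$ rounds. The bounds also determine the one-round complexity, which is $\exp(\tilde\Theta(\gamma^{-1/2}))$.

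The lower bound encrypts one bit under $\rho$ nested keys, so that each round exposes one key. Decryption is linear and errs in only one direction, which keeps the data separable. A key with security $2^{\Omega(k)}$ costs only a factor $O(\rho k^2)$ in the margin, and all keys share the same $O(k)$ coordinates. For these two reasons the bound stays exponential as $\rho$ grows.

### 1.1 Related Work

**Interaction in local privacy.** Kasiviswanathan et al. [10] related LDP to the statistical query model of Kearns [11]. They separated one round from two with an artificial class in which one part of the data reveals the key to another part. Our chain of keys extends that idea. Smith, Thakurta and Upadhyay [16] proved round lower bounds for convex optimization, for algorithms that obtain only local information about the objective. Joseph, Mao and Roth [9] showed that querying a user repeatedly can save exponentially many users.

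The closest works are the one-round lower bounds of Daniely and Feldman [5] and of Dagan and Feldman [4]. We take two ideas from the latter. The first is to match moments with a small amount of mass on the positive side of the separator. The second is to hide which of two blocks carries the label. Our quadratically spaced interpolation nodes resemble Špalek's dual polynomial for OR [17]. Our analysis of the keys is a second-moment argument of the kind used for subset-sum hashing [8].

**Algorithms for halfspaces.** Rescaling the data and then classifying the points of large margin goes back to Blum, Frieze, Kannan and Vempala [3]; see also [6, 7]. Our rescaling step is a regularized form of Tyler's iteration [18]. Our second algorithm uses a one-sided Chebyshev approximation, as in Klivans and Servedio [13], together with optimal designs [12] and barycentric spanners [1].

**Parallel learning.** Long and Servedio [14] learn large-margin halfspaces in parallel time $\tilde O(1/\gamma)+O(\log d)$. Round lower bounds for boosting [14, 15] concern access to a black-box weak learner and do not apply to general protocols.

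## 2 Preliminaries

**Halfspaces.** Let $d\ge2$ and $\gamma\in(0,1/2]$. The class $\mathcal H(d,\gamma)$ consists of the distributions $D$ of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|\le1$ for which some unit vector $w^\star$ satisfies $y\langle w^\star,x\rangle\ge\gamma$ almost surely.

We write $D\phi=\mathbb E_D[\phi(x,y)]$ and $\mathrm{err}_D(h)=\mathbb P_D(h(x)\ne y)$. A learner may output any function $h$ with values in $\{\pm1\}$. It has *error* $\epsilon$ if $\mathbb E[\mathrm{err}_D(h)]\le\epsilon$ for every $D$ in the class.

**Locally private protocols.** Each of $n$ users holds an independent example from $D$. The interaction proceeds as follows.

> **Protocol 1: Learning in $\rho$ rounds**
>
> 1. For $t=1,\dots,\rho$, all users simultaneously send a message from a countable set. A message may depend on the user's example and private coins, on the server's coins, and on all messages of earlier rounds.
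> 2. The server outputs a hypothesis.

The protocol is *$\alpha$-LDP* if, for each value of the server's coins, changing one user's example changes the probability of any transcript by a factor of at most $e^\alpha$. This is the fully interactive model, since a user may speak in every round.

**Statistical queries.** A statistical query (SQ) is a function $\phi$ with values in $[-1,1]$. An oracle with tolerance $\tau$ may return any number within $\tau$ of $D\phi$. A $\rho$-round SQ algorithm submits its queries in $\rho$ batches and must succeed for all valid answers.

For $\alpha\le1$, such an algorithm with $q$ queries can be simulated, with failure probability $\delta$, by a $\rho$-round $\alpha$-LDP protocol with $O(q\log(q/\delta)/(\alpha\tau)^2)$ users [10]. We therefore state the upper bounds for SQ algorithms. The lower bound is proved directly in both models.

## 3 Upper Bound

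Our aim is to gain a polynomial factor in the margin with each round. For an invertible matrix $M$, define

$$u_M(x)=\frac{Mx}{\|Mx\|},\qquad w_M=\frac{M^{-\top}w^\star}{\|M^{-\top}w^\star\|},\qquad \mu_M(x,y)=y\langle w_M,u_M(x)\rangle\in(0,1].$$

Thus $\mu_M$ is the margin of an example in the coordinates given by $M$. The algorithm keeps such a matrix and a set $A$ of points that it has not yet classified.

When the average margin on $A$ is very small, whitening the normalized data increases the margins substantially. Otherwise, convex optimization finds a rule that accurately classifies part of $A$. The algorithm does not know which case holds, and running the optimization after every whitening step would take too many rounds. It therefore performs many whitening steps first, and then tests all the resulting matrices in parallel.

Given $\epsilon\in(0,1/2)$ and $\Gamma\ge2$, set

$$\sigma=\frac{\epsilon}{8d\Gamma},\qquad \kappa=\frac2\epsilon,\qquad K=\Big\lceil\Big(\frac{16\kappa}{\sigma}\Big)^2\Big\rceil,\qquad \tau=\frac{\sigma}{16\kappa d}.$$

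> **Algorithm 2: Rescale, then search**
>
> Start with $M=I$, $A=\mathbb R^d\setminus\{0\}$ and an empty list of rules. Repeat the following for $\big\lfloor \frac4\sigma+\frac{4\ln(1/\gamma)}{K\epsilon\ln\Gamma}\big\rfloor+1$ epochs.
>
> 1. Set $M_0=M$. For $j=0,\dots,K-1$, use one round to obtain a symmetric estimate $\widehat\Sigma$ of $\mathbb E[\mathbf 1_A\,u_{M_j}u_{M_j}^\top]$, and set $M_{j+1}=(\widehat\Sigma+2\sigma I)^{-1/2}M_j$.
> 2. Run $\mathrm{Search}(M_j,A)$ (Lemma A.2) for all $j<K$ in parallel.
> 3. If some search returns a rule, append one such rule to the list, remove its region from $A$, and leave $M$ unchanged. Otherwise set $M=M_K$.
>
> Output the list of rules, with default label $+1$.

**Theorem 3.1.** *Algorithm 2 learns $\mathcal H(d,\gamma)$ with error $\epsilon$ in*

$$O\Big(\frac{\log(1/\gamma)}{\epsilon\log\Gamma}+\frac{d^3\Gamma^3}{\epsilon^5}\Big)$$

*rounds. Each round has $\mathrm{poly}(d\Gamma/\epsilon)$ queries of tolerance $\tau$. In particular, for constant $\epsilon$ and $L\ge d^4$, the choice $\Gamma=2L^{1/16}$ gives $O(L/\log L)$ rounds with $\mathrm{poly}(L)$ queries and inverse tolerance.*

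A second algorithm works for every number of rounds.

**Theorem 3.2.** *For every $\rho\ge1$ and $\epsilon\in(0,1/2)$, a $\rho$-round SQ algorithm learns $\mathcal H(d,\gamma)$ with error $\epsilon$. It uses at most $(d+1)^{2k}$ queries per round, of tolerance $(15d)^{-2k}$, where*

$$k=\Big\lceil d^{\frac{\rho-1}{4\rho}}\,\gamma^{-\frac1{2\rho}}\,\ln\frac{12\rho d^2}{\epsilon}\Big\rceil .$$

**Discussion.** Algorithm 2 performs polynomially many matrix operations. Theorem 3.2 bounds only the queries, and it covers the smaller values of $L$. For each fixed $c>1/4$ and $\log d\le L\le\mathrm{poly}(d)$, it gives $O(L/\log d)$ rounds with $\exp(O(d^{c}))$ users.

### 3.1 Analysis

We outline both arguments here. The proofs are in Appendix A.

**The logarithmic margin.** The analysis of Algorithm 2 follows the potential

$$\Psi(M,A)=\mathbb E[\mathbf 1_A\ln(1/\mu_M)].$$

It is nonnegative and starts at no more than $\ln(1/\gamma)$. If all searches of an epoch fail, the average margin was small at all $K$ steps. As long as $A$ has mass at least $\epsilon/2$, each of those steps lowered $\Psi$ by $\Omega(\epsilon\log\Gamma)$. If a search succeeds, mass $\Omega(\sigma)$ leaves $A$ and $\Psi$ does not increase. The successful epochs therefore contribute only an additive term to the number of rounds.

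**Shrinking the scale with moments.** The second algorithm keeps a set of candidates $w$ that all satisfy $|\langle w,x\rangle|\le s$ on the unclassified points. Moments of degree $2k$ eliminate every candidate that often has margin below $-\tilde O(s/k^2)$. We classify the points on which one of $d^2$ representative candidates exceeds this level in absolute value. On the remaining points, all candidates are bounded by $\tilde O(\sqrt d\,s/k^2)$.

## 4 Lower Bound

We now show that the number of rounds above cannot be improved by more than a constant factor, even with exponentially many users. The full proof is in Appendix B.

**Theorem 4.1.** *Let $k,\rho\ge1$ be integers and $\eta\in(0,1/4]$. Set $B=\lceil28\rho/\eta\rceil$ and $\Lambda=25Bk^2$, and assume*

$$d\ge24k+2,\qquad \gamma\le\frac1{3\Lambda^\rho}.$$

*Every $\rho$-round $\alpha$-LDP protocol that learns $\mathcal H(d,\gamma)$ with error $1/2-2\eta$ has*

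$$n\ge\frac{\eta\,2^{k/2}}{6\rho\,e^{2\alpha}}$$

*users. Every $\rho$-round SQ algorithm with this error, $q$ queries and tolerance $\tau$ has $q/\tau\ge\eta\,2^{k/2}/6$.*

**Corollary 4.2.** *Let $d\ge100$, and consider $\rho$-round $\alpha$-LDP protocols with $n$ users and error $1/4$.*

1. *For $\mathcal H(d,\gamma)$ and $\rho\le L/(5\log_2(dL))$, we have $n\ge 2^{d/48}/(96\rho e^{2\alpha})$.*
2. *Let $b\le d$. For halfspaces on $\{0,1\}^d$ with integer weights and threshold of magnitude at most $2^b$, and $\rho\le b/(16\log_2d)$, we have $n\ge2^{d/200}/(96\rho e^{2\alpha})$.*
3. *For $\mathcal H(d,\gamma)$ with $d\ge\gamma^{-1/(2\rho)}+2$, we have*
$$\log_2\big(96\rho e^{2\alpha}n\big)\ge\frac{(3\gamma)^{-1/(2\rho)}}{150\sqrt\rho}.$$

Part 1 and Theorem 3.1 give the threshold $\Theta(L/\log L)$. Part 2 is optimal up to the constant in the exponent, because $2^{O(d)}$ users can estimate the entire distribution on the cube in one round. Part 3 and Theorem 3.2 give the one-round complexity $\exp(\tilde\Theta(\gamma^{-1/2}))$ for $\gamma^{-1/2}+2\le d\le\mathrm{poly}(1/\gamma)$. In these dimensions, part 3 also shows that a number of users quasi-polynomial in $1/\gamma$ requires $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ rounds.

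*Proof sketch of Theorem 4.1.* To encrypt an integer $v$ with a key $a$, draw a random vector $r$ and publish

$$\big(r,\;u-\langle a,r\rangle\big).$$

Here $u$ usually equals $v$, and with probability $O(1/B)$ it is a larger number. The rare values are weighted so that the first $k$ moments of $u$ do not depend on $v$.

A query chosen without knowledge of $a$ sees $u$ only through the smoothing by $\langle a,r\rangle$. It may reveal $a$, but its answer is almost independent of $v$. The published number is at most $\Lambda$ times the bound on $|v|$, so we can encrypt it again with a new key and the same $r$.

We encrypt a sign $\rho$ times in this way. Adding back all the inner products gives the sign plus nonnegative noise, so the encryptions of $+1$ lie in a halfspace. An example contains one encryption of $\beta$ and one of $-\beta$, for a secret sign $\beta$. Flipping $\beta$ flips almost all labels. Round $t$ can be simulated from the $t$ outermost keys, so $\rho$ rounds reveal almost nothing about $\beta$. ∎

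**Remark 4.3.** The loss $\max\{0,\gamma-y\langle w,x\rangle\}$ is convex and $1$-Lipschitz on the unit ball. On $\mathcal H(d,\gamma)$ its minimum is zero, and excess loss $\gamma/4$ implies classification error at most $1/4$. Parts 1 and 3 therefore also apply to locally private convex optimization of linear models.

## 5 Discussion and Future Work

A few rounds of interaction do not make locally private learning of halfspaces efficient. For polynomial bit length $L$, the number of users remains exponential in the dimension for $\Omega(L/\log d)$ rounds. After $O(L/\log d)$ rounds it is subexponential, and it is polynomial if $L\ge d^4$.

Some gaps remain. For $\rho\ge2$, the exponents in Theorem 3.2 and Corollary 4.2(3) differ by a factor of up to $d^{1/4}\sqrt\rho$, apart from logarithms. We do not know whether $O(L/\log d)$ rounds and polynomially many users suffice when $L$ is of order $d$. Finally, halfspaces on the cube can need weights with $\Theta(d\log d)$ bits. For unrestricted weights, our bounds place the end of the exponential regime between $\Omega(d/\log d)$ and $O(d)$ rounds.

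## Appendix A: Upper Bound

### A.1 Rescaling and searching

**Lemma A.1.** *Suppose $\mathbb P(A)\ge\epsilon/2$ and $\mathbb E[\mathbf 1_A\mu_M]\le\sigma$. If $M'$ is obtained from $M$ by one update in step 1 of Algorithm 2, then*

$$\Psi(M',A)\le\Psi(M,A)-\tfrac\epsilon4\ln\Gamma.$$

*Proof.* Write $p=\mathbb P(A)$, $\Sigma=\mathbb E[\mathbf 1_Au_Mu_M^\top]$ and $S=\widehat\Sigma+2\sigma I$. The entries of $\widehat\Sigma$ have error at most $\tau\le\sigma/d$, so

$$\Sigma+\sigma I\preceq S\preceq\Sigma+3\sigma I.$$

Since $M'=S^{-1/2}M$,

$$\mu_{M'}=\frac{\mu_M}{\|S^{1/2}w_M\|\;\|S^{-1/2}u_M\|}.$$

The two factors in the denominator satisfy

$$\|S^{1/2}w_M\|^2\le\mathbb E[\mathbf 1_A\mu_M^2]+3\sigma\le4\sigma,\qquad \mathbb E\big[\mathbf 1_A\|S^{-1/2}u_M\|^2\big]=\mathrm{tr}(S^{-1}\Sigma)\le d.$$

Jensen's inequality, conditionally on $A$, now gives

$$\Psi(M',A)-\Psi(M,A)\le\frac p2\ln\frac{4\sigma d}{p}\le-\frac p2\ln\Gamma\le-\frac\epsilon4\ln\Gamma.\qquad∎$$

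A *rule* consists of a region contained in $A$ and a label for each point of that region.

**Lemma A.2.** *There is a procedure $\mathrm{Search}(M,A)$ with $K+1$ rounds and $O(d+1/\sigma)$ queries of tolerance $\tau$ per round, with the following properties.*

1. *If $\mathbb E[\mathbf 1_A\mu_M]\ge\sigma$, it returns a rule.*
2. *The region of any returned rule has mass at least $\sigma/4$, and the rule errs on at most an $\epsilon/2$ fraction of that mass.*

*Proof.* Let $\psi(s)=\min\{s,\kappa s\}$ and

$$G(w)=\mathbb E[\mathbf 1_A\,\psi(y\langle w,u_M\rangle)].$$

The function $G$ is concave, and $G(w_M)=\mathbb E[\mathbf 1_A\mu_M]$. It has the supergradient $\mathbb E[\mathbf 1_A\,\psi'(y\langle w,u_M\rangle)\,y\,u_M]$, of norm at most $\kappa$, where we take $\psi'(0)=1$. One round of $d$ queries estimates this vector within $\kappa\tau\sqrt d\le\sigma/16$. By Lemma C.3, $K$ rounds yield $\bar w$ in the unit ball with

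$$G(\bar w)\ge G(w_M)-\frac{2\kappa}{\sqrt K}-\frac\sigma8\ge G(w_M)-\frac\sigma4.$$

Put $s=y\langle\bar w,u_M\rangle$ and $N=\lceil4/\sigma\rceil$. In one more round, for each $\theta\in\{1/N,2/N,\dots,1\}$, estimate

$$g(\theta)=\mathbb P(A,\ s\ge\theta)-\kappa\,\mathbb P(A,\ s\le-\theta)$$

within $\sigma/8$. If some estimate is at least $3\sigma/8$, return the rule that predicts $\mathrm{sign}\langle\bar w,u_M(x)\rangle$ on $\{x\in A:|\langle\bar w,u_M(x)\rangle|\ge\theta\}$.

A returned rule has $g(\theta)\ge\sigma/4$, which gives property 2. The average of $g$ over the grid is at least $G(\bar w)-1/N$. When $G(w_M)\ge\sigma$, this average is at least $\sigma/2$, which gives property 1. ∎

*Proof of Theorem 3.1.* Call an epoch successful if it appends a rule. The regions of the rules are disjoint. By Lemma A.2, there are at most $4/\sigma$ successful epochs, and their rules have total error at most $\epsilon/2$.

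A successful epoch keeps $M$ and shrinks $A$, so it does not increase $\Psi$. In an unsuccessful epoch, Lemma A.2 gives $\mathbb E[\mathbf 1_A\mu_{M_j}]<\sigma$ for all $j<K$. If $\mathbb P(A)\ge\epsilon/2$, such an epoch lowers $\Psi$ by at least $K\epsilon\ln\Gamma/4$, by Lemma A.1.

Initially $\Psi\le\ln(1/\gamma)$, and always $\Psi\ge0$. The chosen number of epochs therefore forces $\mathbb P(A)<\epsilon/2$ at the end, so the error is at most $\epsilon$.

Each epoch has $2K+1$ rounds. The stated number of rounds follows from $K/\sigma=O(d^3\Gamma^3/\epsilon^5)$. Finally, for $L\ge d^4$ and $\Gamma=2L^{1/16}$, we have $d^3\Gamma^3\le8L^{15/16}$. ∎

### A.2 Any number of rounds

*Proof of Theorem 3.2.* Set

$$\Gamma=\big(d^{(\rho-1)/2}/\gamma\big)^{1/\rho},\qquad s_t=(\sqrt d/\Gamma)^{t-1}.$$

Then $s_1=1$ and $s_\rho=\Gamma\gamma$, so $s_t\ge\gamma$ for all $t\le\rho$. Also $k\ge\sqrt\Gamma\ln(12\rho d^2/\epsilon)$.

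Let $p(z)=T_k(1-2z)^2$, where $T_k$ is the Chebyshev polynomial. Then $p\ge0$ everywhere and $p\le1$ on $[0,1]$. For $z\le-1/\Gamma$,

$$p(z)\ge\tfrac14\big(1+2/\sqrt\Gamma\big)^{2k}\ge\tfrac14e^{2k/\sqrt\Gamma}\ge\frac{3\rho d^2}{\epsilon}.$$

At the start of round $t$ we have a compact set $W_t\ni w^\star$ and a set $A_t$ of unclassified points, with $|\langle w,x\rangle|\le s_t$ on $W_t\times A_t$. Initially both sets are the unit ball. Define

$$F_t(w)=\mathbb E\Big[\mathbf 1_{A_t}\;p\Big(\frac{y\langle w,x\rangle-\gamma}{s_t}\Big)\Big].$$

**Estimation.** Choose a basis $e_1,\dots,e_r\in W_t$ as in Lemma C.4(1). The features $f_i=y\langle e_i,x\rangle/s_t$ lie in $[-1,1]$ on $A_t$. For $w\in W_t$, the argument of $T_k$ in $F_t(w)$ is an affine function of these features, whose coefficients have absolute sum at most $2d+3\le5d$.

The coefficients of $T_k$ have absolute sum at most $3^k$. Hence the integrand is $\mathbf 1_{A_t}$ times a polynomial of degree at most $2k$ in the features, with absolute coefficient sum at most $(15d)^{2k}$. We query $\mathbf 1_{A_t}$ times each monomial of degree at most $2k$. This gives a continuous function $\widehat F_t$ within $1$ of $F_t$ on all of $W_t$.

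**Elimination.** Let $W_{t+1}=\{w\in W_t:\widehat F_t(w)\le2\}$. This compact set contains $w^\star$, since $F_t(w^\star)\le1$. Every $w\in W_{t+1}$ has $F_t(w)\le3$, so Markov's inequality gives

$$\mathbb P\big(A_t,\ y\langle w,x\rangle\le\gamma-s_t/\Gamma\big)\le\frac{\epsilon}{\rho d^2}.\tag{1}$$

**Classification.** If $t<\rho$, choose $V\subseteq W_{t+1}$ as in Lemma C.4(2). Label $x\in A_t$ by $\mathrm{sign}\langle v,x\rangle$ for the first $v\in V$ with $|\langle v,x\rangle|\ge s_t/\Gamma$, if there is one. By (1), this adds at most $\epsilon/\rho$ to the error. The remaining points form $A_{t+1}$. On them, every $w\in W_{t+1}$ satisfies $|\langle w,x\rangle|\le\sqrt d\,s_t/\Gamma=s_{t+1}$.

If $t=\rho$, label all of $A_\rho$ by $\mathrm{sign}\langle w,x\rangle$ for any $w\in W_{\rho+1}$. Since $s_\rho/\Gamma=\gamma$, inequality (1) bounds the added error by $\epsilon/\rho$. ∎

## Appendix B: Lower Bound

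We use the parameters of Theorem 4.1, together with $m=12k$ and $Q=2Bk$. Note that $\Lambda=Bk^2+mQ$.

### B.1 One-sided noise

Fix an integer $R\ge1$. Let $z_i=BRi^2$ for $i=0,\dots,k$, and let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of these nodes. For an integer $v$ with $|v|\le R$, we have $\ell_0(v)=\prod_{i\ge1}(1-v/z_i)>0$.

**Definition B.1.** Put $b_i=4/(Bi^2)$ and $Z=1+\sum_{i=1}^kb_i$. For an integer $v$ with $|v|\le R$, let

$$P^R_v=\frac1Z\Big[\frac{1}{\ell_0(v)}\,\delta_v+\sum_{i=1}^k\Big(b_i-\frac{\ell_i(v)}{\ell_0(v)}\Big)\delta_{z_i}\Big],$$

where $\delta_z$ is the point mass at $z$.

**Lemma B.2.** *The measure $P_v^R$ is a probability distribution. A sample $u\sim P_v^R$ satisfies $v\le u\le BRk^2$ and $\mathbb P(u\ne v)\le14/B$.*

*Proof.* The total mass is one because $\sum_{i=0}^k\ell_i(v)=1$. For $i\ge1$,

$$\prod_{0\le j\le k,\ j\ne i}|i^2-j^2|=\tfrac12(k-i)!\,(k+i)!.$$

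Therefore

$$\Big|\frac{\ell_i(v)}{\ell_0(v)}\Big|=\frac{|v|}{|v-z_i|}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac{2}{Bi^2-1}\le b_i.$$

So the mass at $z_i$ lies in $[0,2b_i]$, and $2\sum_ib_i\le14/B$. Finally, $z_i\ge BR>v$ for $i\ge1$. ∎

**Lemma B.3.** *Let $S$ be a sum of $k+1$ independent variables, each uniform on $\{-QR,\dots,QR\}$. Let $\phi:\mathbb Z\to[-1,1]$ and $f(u)=\mathbb E\,\phi(u-S)$. Then $|P_v^Rf-P_0^Rf|\le2^{-k}$ for every integer $|v|\le R$.*

*Proof.* Assume $v\ne0$. By Definition B.1 and the remainder formula for interpolation,

$$P_v^Rf-P_0^Rf=\frac{f(v)-\sum_{i=0}^k\ell_i(v)f(z_i)}{Z\,\ell_0(v)}=\frac{f[z_0,\dots,z_k,v]\,\prod_{i=0}^k(v-z_i)}{Z\,\ell_0(v)},$$

where $f[\,\cdot\,]$ denotes a divided difference.

The first difference of the uniform distribution on $\{-QR,\dots,QR\}$ has $\ell_1$ norm $2/(2QR+1)\le1/(QR)$. The function $f$ is the convolution of $\phi$ with $k+1$ such distributions. Its differences of order $k+1$ are thus bounded by $(QR)^{-k-1}$.

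Moreover, $\prod_{i=0}^k|v-z_i|=|v|\,\ell_0(v)\,(BR)^k(k!)^2$. Lemma C.1 and $Z\ge1$ give

$$|P_v^Rf-P_0^Rf|\le\frac{R\,(BR)^k\,(k!)^2}{(k+1)!\,(QR)^{k+1}}\le\Big(\frac{Bk}{Q}\Big)^k=2^{-k}.\qquad∎$$

### B.2 An unknown key hides the message

In the next lemma the message may depend on $r$. This allows all keys to share the same coordinates.

**Lemma B.4.** *Fix any joint distribution of $(r,v)$ in which $r$ is uniform on $\{-1,0,1\}^m$ and $v$ is an integer with $|v|\le R$. Fix a function $\phi$ with values in $[-1,1]$, and let*

$$\Delta(a)=\mathbb E_{r,v}\Big[\mathbb E_{u\sim P_v^R}\,\phi\big(r,u-\langle a,r\rangle\big)-\mathbb E_{u\sim P_0^R}\,\phi\big(r,u-\langle a,r\rangle\big)\Big].$$

*If $a$ is uniform on $\{-QR,\dots,QR\}^m$, then $\mathbb E_a|\Delta(a)|\le3\cdot2^{-k/2}$.*

*Proof.* Define

$$g_r(s)=\mathbb E_{v\mid r}\sum_u\big(P_v^R(u)-P_0^R(u)\big)\,\phi(r,u-s),$$

so that $|g_r|\le2$. With $r'$ an independent copy of $r$,

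$$\mathbb E_a\Delta(a)^2=\mathbb E_{r,r'}\,\mathbb E_a\big[g_r(\langle a,r\rangle)\,g_{r'}(\langle a,r'\rangle)\big].$$

Let $X$ be the number of coordinates with $r_i\ne0$ and $r'_i=0$. It is binomial with parameters $m$ and $2/9$, so

$$\mathbb P(X\le k)\le2^k\,\mathbb E\,2^{-X}=2^k(8/9)^{12k}\le2^{-k}.$$

Pairs with $X\le k$ contribute at most $4\cdot2^{-k}$.

For any other pair, select $k+1$ such coordinates and condition on the remaining entries of $a$. Then $g_{r'}(\langle a,r'\rangle)$ is fixed. The inner product $\langle a,r\rangle$ is a constant plus a variable distributed as $S$ in Lemma B.3. By that lemma, the conditional mean of $g_r(\langle a,r\rangle)$ has magnitude at most $2^{-k}$. These pairs contribute at most $2\cdot2^{-k}$.

Hence $\mathbb E_a\Delta(a)^2\le6\cdot2^{-k}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 The hard distributions

Let $R_j=\Lambda^{\rho-j}$ for $j=0,\dots,\rho$. A *key chain* is a sequence $\mathbf a=(a_1,\dots,a_\rho)$ of independent vectors, with $a_j$ uniform on $\{-QR_j,\dots,QR_j\}^m$. We write $\bar a=\sum_ja_j$.

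**Definition B.5.** The *encryption* of $\beta\in\{\pm1\}$ under $\mathbf a$ is generated as follows. Draw $r$ uniformly from $\{-1,0,1\}^m$ and set $v_\rho=\beta$. For $j=\rho,\dots,1$, draw $u_j\sim P^{R_j}_{v_j}$ and set

$$v_{j-1}=u_j-\langle a_j,r\rangle.$$

Output $\xi=(r/\sqrt m,\;v_0/R_0)$.

By Lemma B.2, $|v_{j-1}|\le(Bk^2+mQ)R_j=R_{j-1}$. So every step is well defined, and $\|\xi\|\le\sqrt2$.

**Definition B.6.** A *secret* $\omega=(\mathbf a,\mathbf a',\beta)$ consists of two key chains and a uniform sign, all independent. Given $\omega$, independently draw an encryption $\xi$ of $\beta$ under $\mathbf a$, an encryption $\xi'$ of $-\beta$ under $\mathbf a'$, and a uniform label $y$. Let $D_\omega$ be the distribution of $(x,y)$ with $x=\frac y2(\xi,\xi')$, padded with zeros to dimension $d$.

For $1\le t\le\rho$, let $D^{(t)}_\omega$ be defined in the same way, except that $u_t$ is drawn from $P_0^{R_t}$ in both encryptions. This distribution depends only on the keys of levels $1,\dots,t$. In particular, it does not depend on $\beta$.

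**Lemma B.7.** *Let $\delta=6\cdot2^{-k/2}$.*

1. *Every $D_\omega$ belongs to $\mathcal H(d,\gamma)$.*
2. *For all keys and every hypothesis $h$, the average of $\mathrm{err}_{D_\omega}(h)$ over $\beta$ is at least $1/2-\eta$.*
3. *Fix a query $\phi$, the sign $\beta$, and all keys except $a_t,a'_t$. Then $\mathbb E_{a_t,a_t'}|D_\omega\phi-D_\omega^{(t)}\phi|\le\delta$.*

*Proof.* (1) By symmetry, assume $\beta=1$. Telescoping and Lemma B.2 give

$$v_0+\langle\bar a,r\rangle=1+\sum_{j=1}^\rho(u_j-v_j)\ge1.$$

Let $w$ equal $(\sqrt m\,\bar a/R_0,\,1)$ on the first block and zero elsewhere. Then $y\langle w,x\rangle\ge1/(2R_0)$. Also

$$\frac{\sqrt m\,\|\bar a\|}{R_0}\le\frac{mQ\sum_{j\ge1}R_j}{R_0}\le\frac{mQ}{\Lambda-1}\le1.$$

So $\|w\|\le\sqrt2$, and the margin is at least $1/(3R_0)\ge\gamma$.

(2) Let $C_\omega$ be the distribution obtained by always taking $u_j=v_j$. By Lemma B.2 and a coupling over the $2\rho$ draws, $\mathrm{TV}(C_\omega,D_\omega)\le28\rho/B\le\eta$.

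A noiseless encryption of $\beta$ is a rescaling of $(r,\beta-\langle\bar a,r\rangle)$. Since $r$ is symmetric, its negative is distributed as a noiseless encryption of $-\beta$. Flipping $\beta$ therefore has the same effect on $C_\omega$ as flipping the label. The two errors of $h$ under $C_\omega$ sum to one, and the claim follows.

(3) Change the two encryptions one at a time. When changing one of them, also fix the keys of the other. The distribution of $(r,v_t)$ does not depend on the level-$t$ key. Averaging $\phi$ over the label, the other encryption and the steps $j<t$ gives a function of $(r,v_{t-1})$ with values in $[-1,1]$. This function does not depend on that key either. Lemma B.4 bounds the expected effect of each change by $3\cdot2^{-k/2}$. ∎

### B.4 Lower bound for multiple rounds

*Proof of Theorem 4.1.* Draw $\omega$ at random and fix the coins of the server or of the SQ algorithm. We compare the real run on $D_\omega$ with an *ideal run*, in which round $t$ is answered using $D_\omega^{(t)}$.

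The ideal run has two properties. Its first $t-1$ rounds are independent of the keys of level $t$, even given the rest of $\omega$. Its entire transcript is independent of $\beta$ given the keys. By Lemma B.7(2), its output has expected error at least $1/2-\eta$.

**Statistical queries.** The ideal answer to a query $\phi$ in round $t$ is $D_\omega^{(t)}\phi$. Let the real oracle return this answer when it is valid, and $D_\omega\phi$ otherwise.

By Lemma B.7(3) and Markov's inequality, each answer of the ideal run is invalid with probability at most $\delta/\tau$. The two runs therefore coincide except with probability $q\delta/\tau$. The real expected error is at least $1/2-\eta-q\delta/\tau$, so $q/\tau\ge\eta/\delta$.

**Locally private protocols.** Given the users' examples $\zeta_1,\dots,\zeta_n$, the probability of a transcript of $t$ rounds factors as $\prod_i\lambda_{i,t}(\zeta_i)$. Here $\lambda_{i,t}(\zeta)$ is the probability, over her private coins, that user $i$ sends her recorded messages when she holds $\zeta$.

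If the examples are drawn from a distribution $D$, the messages of round $t$ are thus independent given the past. User $i$ sends the message $c$ with probability proportional to $D\lambda_{i,t}(\cdot\,;c)$. The real run uses $D=D_\omega$ in this formula, and the ideal run uses $D=D_\omega^{(t)}$.

Fix a past of positive probability, a user $i$ and a reference example $\zeta_0$. Define

$$\pi(c)=\frac{\lambda_{i,t}(\zeta_0;c)}{\lambda_{i,t-1}(\zeta_0)},\qquad g_c(\zeta)=\frac{\lambda_{i,t}(\zeta;c)}{\lambda_{i,t}(\zeta_0;c)}.$$

Then $\pi$ is a probability distribution. Privacy implies that messages with $\pi(c)=0$ are never sent, and that $e^{-\alpha}\le g_c\le e^\alpha$ for all other messages.

The distribution of the user's message is the normalization of the vector $(\pi(c)\,Dg_c)_c$, whose entries sum to at least $e^{-\alpha}$. By Lemma C.2, the real and ideal distributions of this message are at total variation distance at most

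$$e^\alpha\sum_c\pi(c)\,\big|D_\omega g_c-D_\omega^{(t)}g_c\big|.$$

The functions $\pi$ and $g_c$ are determined by the past. When the past is drawn from the ideal run, it is independent of the level-$t$ keys. Lemma B.7(3), applied to $e^{-\alpha}g_c$, then bounds the expectation of this distance by $e^{2\alpha}\delta$.

Now couple the two runs with the same $\omega$, using an optimal coupling for each message until the first round with a disagreement. They differ with probability at most $n\rho e^{2\alpha}\delta$. The real expected error is at least $1/2-\eta-n\rho e^{2\alpha}\delta$, which gives the bound on $n$. ∎

*Proof of Corollary 4.2.* Take $\eta=1/8$, so that $B=224\rho$ and $\Lambda=5600\rho k^2$. Whenever its assumptions hold, Theorem 4.1 gives $n\ge2^{k/2}/(48\rho e^{2\alpha})$.

(1) Take $k=\lfloor(d-2)/24\rfloor$. Then $\Lambda\le10Ld^2$, and so $3\Lambda^\rho\le(dL)^{5\rho}\le2^L$.

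(2) Take $k=\lfloor d/100\rfloor$. Then $\Lambda\le d^3$ and $R_0\le2^{3b/16}$. Before rescaling, an example has $2m$ coordinates in $\{-1,0,1\}$ and two integer coordinates in $[-R_0,R_0]$. Write each coordinate of the first kind as a difference of two bits. Write the other two in binary after adding $R_0$. This uses

$$48k+2\lceil\log_2(2R_0+1)\rceil\le0.48d+\tfrac38d+6\le d$$

bits. The separator of Lemma B.7(1) becomes a threshold function of these bits, with integer weights and threshold of magnitude at most $2R_0\le2^b$. The proof of Theorem 4.1 concerns only the distributions $D_\omega$, so it applies to their encodings.

(3) Take $k=\lfloor(3\gamma)^{-1/(2\rho)}/(75\sqrt\rho)\rfloor$. If $k=0$, the claim is trivial. Otherwise $24k+2\le d$ and $\Lambda\le(3\gamma)^{-1/\rho}$. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** *Suppose the differences of order $p$ of $f:\mathbb Z\to\mathbb R$ are bounded in magnitude by $H$. Then $|f[z_0,\dots,z_p]|\le H/p!$ for all integers $z_0<\dots<z_p$.*

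*Proof.* We use induction on $z_p-z_0$. For consecutive integers, the divided difference is a difference of order $p$ divided by $p!$. Otherwise, choose an integer $z\in(z_0,z_p)$ that is not a node. The recursion for divided differences gives

$$(z_p-z_0)\,f[z_0,\dots,z_p]=(z-z_0)\,f[z_0,\dots,z_{p-1},z]+(z_p-z)\,f[z,z_1,\dots,z_p].$$

Hence $f[z_0,\dots,z_p]$ is a convex combination of two divided differences of order $p$ with smaller span. ∎

**Lemma C.2.** *For nonzero summable vectors $p,p'\ge0$, the total variation distance between $p/\|p\|_1$ and $p'/\|p'\|_1$ is at most $\|p-p'\|_1/\|p'\|_1$.*

*Proof.* Each of the two distributions is within $\ell_1$ distance $\|p-p'\|_1/\|p'\|_1$ of the vector $p/\|p'\|_1$. ∎

**Lemma C.3** (Projected supergradient ascent). *Let $G$ be concave on the unit ball. Start from $w_1=0$, and let $w_{j+1}$ be the projection of $w_j+g_j/(H\sqrt K)$ onto the ball. Suppose that $\|g_j\|\le H$ and that $g_j$ is within distance $\nu$ of a supergradient of $G$ at $w_j$. Then $\bar w=\frac1K\sum_{j\le K}w_j$ satisfies*

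$$G(\bar w)\ge G(w)-H/\sqrt K-2\nu$$

*for every $w$ in the ball.*

*Proof.* Expanding $\|w_{j+1}-w\|^2$ and telescoping gives $\sum_j\langle g_j,w-w_j\rangle\le H\sqrt K$. Also $G(w)-G(w_j)\le\langle g_j,w-w_j\rangle+2\nu$. Average over $j$ and use concavity. ∎

**Lemma C.4** (Spanners [1] and optimal designs [12]). *Let $W\subset\mathbb R^d$ be a compact set that contains a nonzero vector.*

1. *$W$ contains a basis of its span in which every $w\in W$ has coefficients in $[-1,1]$.*
2. *$W$ contains a set $V$ of at most $d^2$ points such that $\max_{w\in W}|\langle w,x\rangle|\le\sqrt d\,\max_{v\in V}|\langle v,x\rangle|$ for all $x$.*

*Proof.* For part 1, take a basis of maximum volume and apply Cramer's rule.

For part 2, work in the span of $W$. The Kiefer–Wolfowitz theorem gives a distribution on a set $V\subseteq W$ of at most $d(d+1)/2$ points whose second-moment matrix $\Sigma$ satisfies $w^\top\Sigma^{-1}w\le d$ for all $w\in W$. By the Cauchy–Schwarz inequality,

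$$\langle w,x\rangle^2\le d\,x^\top\Sigma x\le d\max_{v\in V}\langle v,x\rangle^2.\qquad∎$$
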